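# Robust Submodular Observation Selection with Unlimited Computation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Observation Selection; Submodular Functions; Query Complexity; Bicriterion Approximation; Matroids

## Abstract

In robust observation selection, one chooses $k$ observations to maximize the minimum of $m$ monotonic submodular objectives. The SATURATE algorithm of Krause, McMahan, Guestrin and Gupta exceeds the budget $k$ by a logarithmic factor, which polynomial time algorithms cannot avoid unless P = NP. We determine how far this factor can be lowered when computation is free but the objectives may be evaluated only polynomially often. For every fixed $\gamma\in(0,1)$, obtaining a $\gamma$ fraction of the optimal score requires exceeding the budget by a factor of $(1+o(1))\ln m/\ln\ln m$, and a randomized algorithm attains this factor. The lower bound uses no complexity assumption and holds even for weighted matroid rank functions. For unweighted matroid rank functions, the optimal factor drops to $\Theta(\sqrt{\log m})$. For general objectives, we also determine the tradeoff between budget and score whenever $1/m\le\ln\frac1{1-\gamma}=o(\ln m)$.

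## 1 Introduction

A sensor placement or an experimental design often has to work in many scenarios at once. Krause et al. (2008) model each of $m$ scenarios by a submodular objective, and ask for $k$ observations whose worst score is as large as possible. For integral objectives, their SATURATE algorithm matches the optimal score with $\alpha k$ observations, where the *size factor* $\alpha$ is logarithmic. They show by a reduction from hitting set that efficient algorithms are unlikely to do better.

The objectives in that reduction are trivial to learn, so all of the difficulty lies in solving an explicit integer program. In applications the situation can be the reverse: the integer program goes to a solver, while evaluating an objective requires a simulation. How much of the logarithmic factor would remain if the solver were perfect?

For a single objective, a perfect solver does not help. The greedy ratio $1-1/e$ is optimal both in polynomial time (Feige, 1998) and with polynomially many evaluations (Nemhauser and Wolsey, 1978). We show that for the robust problem the two limits differ, and we locate the second one. Fix a fraction $\gamma\in(0,1)$ of the optimal score, and allow polynomially many evaluations.

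- We prove that every algorithm, whatever its running time, needs size factor $(1-o(1))\ln m/\ln\ln m$. We know of no earlier unconditional bound that grows with $m$ at fixed $\gamma$.
- We give a randomized algorithm that matches this bound, including the leading constant. It does not run in polynomial time.
- We extend both bounds to a wide range of $\gamma$ tending to $0$ or $1$, and to the exact guarantee of SATURATE for integral objectives with moderate values.
- We show that for matroid rank functions the optimal size factor is $\Theta(\sqrt{\log m})$.

| Objectives | Polynomial time | Polynomially many evaluations |
|---|---|---|
| Additive | $(1+o(1))\ln m$ | $1$ suffices (trivially) |
| Matroid rank | $(1+o(1))\ln m$ | $\Theta(\sqrt{\log m})$ |
| Weighted matroid rank | $(1+o(1))\ln m$ | $(1+o(1))\ln m/\ln\ln m$ |
| Monotonic submodular | $(1+o(1))\ln m$ | $(1+o(1))\ln m/\ln\ln m$ |

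Table 1: Optimal size factors for fixed $\gamma\in(0,1)$. The middle column follows from earlier work and assumes P ≠ NP (*cf.* Section 7.1).

Section 2 defines the model. Section 3 constructs the hard instances, Section 4 presents the algorithm, and Section 5 combines the two. Section 6 treats matroid rank functions, Section 7 discusses related work, and Section 8 concludes. The proofs are in the Appendix.

## 2 Robust Selection with a Value Oracle

### 2.1 The RSOS Problem

An instance of *robust submodular observation selection* (RSOS) consists of a set $V$ of $n$ observations, a budget $k\le n$, and monotonic submodular functions $F_1,\dots,F_m$ on $V$ with $F_i(\emptyset)=0$. The *score* of a set $A$ is $\min_iF_i(A)$, and

$$\mathrm{OPT}=\max_{|A|\le k}\min_iF_i(A).$$

We write $\delta_i(s\mid A)=F_i(A\cup\{s\})-F_i(A)$ for the gain of an observation $s$.

A *matroid rank function* is a normalized, monotonic submodular function whose gains are all $0$ or $1$. A *weighted matroid rank function* maps $A$ to the largest weight of an independent subset of $A$, for fixed nonnegative weights. A single function of either kind is maximized exactly by the greedy algorithm.

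### 2.2 Counting Evaluations

An algorithm knows $V$, $k$ and $m$. It learns about the objectives by adaptively requesting values $F_i(X)$.

**Definition 1** *An $(\alpha,\gamma)$-algorithm returns on every instance, with probability at least $2/3$, a set of size at most $\alpha k$ and score at least $\gamma\,\mathrm{OPT}$. It is* polynomial-query *if it makes at most $(nm)^t$ evaluations for some constant $t$. Its running time is unrestricted.*

Both $\alpha$ and $\gamma$ may depend on $m$, and asymptotic notation refers to $m\to\infty$. We measure accuracy by

$$L=\ln\frac1{1-\gamma},\qquad\text{and put}\qquad W=\ln\frac{\ln m}{L}.$$

We will show that the optimal size factor is essentially $(\ln m)/W$.

## 3 Hardness without Complexity Assumptions

Hiding a good solution is not enough to defeat an algorithm that may exceed its budget. The algorithm can spend part of the budget on whatever structure is visible, and spend the rest on random observations. We must rule out all such mixtures.

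### 3.1 Planted Instances

We use the following form of the standard indistinguishability argument.

**Lemma 2** *Consider a* reference *instance and $N$* planted *instances, all with the same $V,k,m$. Suppose that:*

1. *every planted instance has $\mathrm{OPT}\ge c$;*
2. *in the reference instance, every set of size at most $\alpha k$ has score less than $\gamma c$;*
3. *each value $F_i(X)$ differs from its reference value in at most $\Delta$ planted instances.*

*Then on a uniformly random planted instance, an algorithm making at most $Q$ evaluations finds a set of size at most $\alpha k$ and score at least $\gamma\,\mathrm{OPT}$ with probability at most $(Q+1)\Delta/N$.*

### 3.2 Matroids that Hide a Block

Let $\mathcal C$ be a family of subsets of a finite set, called *blocks*. For $\mathcal J\subseteq\mathcal C$, define the overlap

$$\operatorname{ov}(\mathcal J)=\sum_{C\in\mathcal J}|C|-\Big|\bigcup\mathcal J\Big|.$$

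For positive integers $b,K$, call $\mathcal C$ *$(b,K)$-sparse* if any two blocks share at most $b$ elements, and $\operatorname{ov}(\mathcal J)\le b|\mathcal J|$ whenever $|\mathcal J|\le2K$. Define

$$w(X,\mathcal J)=\Big|X\setminus\bigcup\mathcal J\Big|+2b|\mathcal J|-\operatorname{ov}(\mathcal J),\qquad
\rho_{\mathcal C}(X)=\min\Big\{bK,\ \min_{\mathcal J\subseteq\mathcal C,\ |\mathcal J|\le K}w(X,\mathcal J)\Big\}.$$

This is a version of the matroid construction of Balcan and Harvey (2018). Every block has low rank, and removing a block from the family raises its rank in a way that is hard to notice.

**Lemma 3** *Let $\mathcal C$ be $(b,K)$-sparse.*

*(a) $\rho_{\mathcal C}$ is a matroid rank function, and $\rho_{\mathcal C}(C)\le2b$ for every block $C$.*

*(b) If $X\subseteq C\in\mathcal C$, then $\rho_{\mathcal C\setminus\{C\}}(X)=\min\{|X|,bK\}$.*

*(c) For each $X$, there are at most $K$ blocks $C$ with $\rho_{\mathcal C\setminus\{C\}}(X)\ne\rho_{\mathcal C}(X)$.*

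### 3.3 The Construction

Fix integers $\alpha,d\ge1$ and a real $0<L\le\alpha$. Set

$$K=\lceil8\alpha/L\rceil,\qquad b=dK,\qquad p=bK.$$

Let $M$ be the least power of two with $M\ge\alpha K$, and let $q$ be the least power of two with $q>dp^2(\alpha+1)^3$. Then $M,p\le q$.

**Observations.** Fix $I\subseteq\mathbb F_q$ with $|I|=p$. We use the $pq$ planes $x+ay+a^2z=a'$ in $\mathbb F_q^3$, where $a\in I$ and $a'\in\mathbb F_q$. Every point lies on exactly $p$ of them. Any three of the normal vectors $(1,a,a^2)$ are linearly independent.

An observation is a pair $(\pi,g)$, where $\pi$ is one of these planes and $g$ is a formal polynomial of degree at most $d$ in the coordinates $y,z$ of $\pi$. The budget is $k=pq$. Each $P\in\mathbb F_q[x,y,z]$ of degree at most $d$ gives a *candidate* solution $O_P=\{(\pi,P|_\pi)\}$, with one observation per plane.

For a point $u$, let $V_u$ be the set of observations whose plane contains $u$. For $\sigma\in\mathbb F_q$, let

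$$V_{u,\sigma}=\{(\pi,g)\in V_u:g(u)=\sigma\}.$$

The blocks at $u$ are the $p$-element sets $O_P\cap V_u$, and we call their family $\mathcal C_u$. Blocks of distinct polynomials $P,P'$ share at most $d$ elements, since each shared plane gives a linear factor of $P-P'$. In particular, they are distinct. Moreover, $j\le2K$ blocks have overlap at most $d\binom j2\le bj$. Hence $\mathcal C_u$ is $(b,K)$-sparse.

**Objectives.** Fix a surjective $\mathbb F_2$-linear map $\varphi$ from $\mathbb F_q$ to a vector space with $M$ elements. A *test* consists of a point $u$, one of the $p$ planes $\pi_0$ through $u$, and a set

$$R=\{\sigma\in\mathbb F_q:\varphi(\mu\sigma)\in Y\},\qquad\text{where }\mu\in\mathbb F_q\text{ and }|Y|\le\alpha.$$

Put $H=\{(\pi_0,g):g(u)\notin R\}$. The objective of the test is

$$F(X)=1-\mathbf 1[X\cap H=\emptyset]\prod_{\sigma\in R}\Big(1-\frac{\rho_u(X\cap V_{u,\sigma})}{p}\Big).\tag{3.1}$$

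In the reference instance, $\rho_u=\rho_{\mathcal C_u}$. There is one planted instance for each $P$, obtained by removing the block $O_P\cap V_u$ from $\mathcal C_u$ for every $u$. We also consider the variant with objectives

$$F'(X)=p\cdot\mathbf 1[X\cap H\ne\emptyset]+\sum_{\sigma\in R}\rho_u(X\cap V_{u,\sigma}).\tag{3.2}$$

The planted candidate passes each test in one of two ways. If $P(u)\notin R$, it has a single decisive observation in $H$. If $P(u)\in R$, it has $p$ independent observations in $V_{u,P(u)}$.

Other sets fail some test. Unrelated observations have scattered values at $u$, so a small set $R$ excludes most of them. Observations that share their value at a typical point come from a common polynomial, so they have low rank. The next lemma makes this precise.

**Lemma 4** *In the reference instance, for every set $A$ with $|A|\le\alpha k$ there is a test such that $A\cap H=\emptyset$, every $\rho_u(A\cap V_{u,\sigma})$ is at most $p/4$, and*

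$$\sum_{\sigma\in R}\rho_u(A\cap V_{u,\sigma})<Lp/2.$$

Counting the tests gives our main lower bound.

**Theorem 5** *For all integers $\alpha,d\ge1$ and all $0<L\le\alpha$, there is a distribution over RSOS instances with $n\ge e^d$ observations and at most*

$$(d\alpha)^{13}\,(54\alpha/L)^{\alpha+18}$$

*objectives, with the following property. Any algorithm making at most $n^{d/3}$ evaluations finds a set of size at most $\alpha k$ and score at least $(1-e^{-L})\mathrm{OPT}$ with probability less than $1/100$.*

*With $L/2$ in place of $1-e^{-L}$, the same holds for integral weighted matroid rank functions with $\mathrm{OPT}=d\lceil8\alpha/L\rceil^2$.*

## 4 The Pool Sampling Algorithm

Like SATURATE, our algorithm works with a target score $c$ found by bisection. Let $D_i(A)=\max\{c-F_i(A),0\}$ be the *deficit* of objective $i$. To *probe* a set $A$ is to evaluate all $F_i(A)$ and all gains $\delta_i(s\mid A)$. We say that $A$ *refutes* a $k$-element set $Z$ if

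$$\sum_{s\in Z}\delta_i(s\mid A)<D_i(A)\quad\text{for some }i.\tag{4.1}$$

By submodularity, a set of score at least $c$ is never refuted.

The algorithm keeps a pool $\mathcal Z$ of unrefuted sets. It samples both whole members of the pool and single elements of members. These moves correspond to the two ways of passing a test in Section 3.3. Assuming that $W$ exceeds a large absolute constant, set

$$\eta=\frac1W,\quad\theta=W^4e^{-W},\quad\lambda=\frac{W^2e^{-W}}7,\quad h=\Big\lceil\frac L\lambda\Big\rceil,\quad r=\Big\lceil\frac{\ln(4m)}{\ln(1/(4\theta))}\Big\rceil,\quad T=h+r-1.$$

```
POOL(c)
  𝒵 ← all k-element subsets of V
  for at most ⌈(8/θ) k ln n⌉ + 4 trials, while 𝒵 is nonempty:
      A ← ∅
      for each of T stages:
          repeat k times:
              probe A
              with probability η, add to A a uniformly random
                  element of a uniformly random member of 𝒵
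          add to A all elements of a uniformly random member of 𝒵
      if |A| ≤ (1+8η)Tk and A has score ≥ (1 − exp(−L))c: return A
      delete from 𝒵 all sets refuted by a set probed in this trial
  report failure
```

Algorithm 1: The pool sampling algorithm.

Call a set *revealing* if it refutes at least a $\theta/2$ fraction of the current pool. Call a stage *bad for $i$* if it probes no revealing set, and it ends with a deficit $D_i$ greater than $1-\lambda$ times the deficit at its start.

**Lemma 6** *Conditioned on any history, a stage is bad for a given objective with probability at most $\theta$.*

If almost every member of the pool contains an observation of large gain, then adding a whole member makes progress. Otherwise, many members spread their value over small gains, and sampling single elements collects these gains reliably. For fixed $\gamma$, a stage therefore fails with probability only $(\ln m)^{-1+o(1)}$. This saves the factor $\ln\ln m$.

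**Theorem 7** *There is an absolute constant $W_0$ such that, whenever $L\ge1/m$ and $W\ge W_0$, there is a polynomial-query $(\alpha,1-e^{-L})$-algorithm with*

$$\alpha=\Big(1+O\Big(\frac{\ln W}W\Big)\Big)\Big(\frac{\ln m}W+1\Big).$$

*The polynomial bounding the number of evaluations does not depend on $L$.*

## 5 The Optimal Size Factor

Theorems 5 and 7 match.

**Theorem 8** *Let $\gamma=1-e^{-L}$, where $1/m\le L=o(\ln m)$, and put*

$$\Lambda=\frac{\ln m}{\ln\big((\ln m)/L\big)}.$$

*There is a polynomial-query $(\alpha,\gamma)$-algorithm with $\alpha=(1+o(1))(\Lambda+1)$, and every polynomial-query $(\alpha,\gamma)$-algorithm has $\alpha\ge(1-o(1))\Lambda-19$.*

*In particular, for fixed $\gamma\in(0,1)$ the optimal size factor is $(1+o(1))\ln m/\ln\ln m$. This last statement also holds for weighted matroid rank functions.*

We also obtain unconditional counterparts of both hardness results of Krause et al. (2008, Theorems 6 and 3).

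**Corollary 9** *(a) Let $(\ln m)^3\le U\le\exp((\ln m)^{o(1)})$. For integral objectives with $\mathrm{OPT}\le U$, the optimal size factor of a polynomial-query $(\alpha,1)$-algorithm is $(1+o(1))\ln m/\ln\ln m$.*

*(b) For every fixed integer $\alpha\ge1$, there is no polynomial-query $(\alpha,m^{-1/(\alpha+19)})$-algorithm.*

## 6 Matroid Rank Functions

The objectives (3.2) use only two nonzero weights, $1$ and $p$. Having two is essential. With a single weight, the target $c$ tells the algorithm whether it needs a few observations per objective or many, and the answer changes.

**Theorem 10** *Let all objectives be matroid rank functions, and fix $\gamma\in(0,1)$.*

*(a) There is a deterministic polynomial-query $(\alpha,\gamma)$-algorithm with $\alpha=\sqrt{\frac\gamma{1-\gamma}\ln m}+L+2$.*

*(b) For every fixed integer $t\ge1$ and all sufficiently large $m$, an $(\alpha,\gamma)$-algorithm making at most $(nm)^t$ evaluations has $\alpha\ge c_0\sqrt{\gamma(\ln m)/t}$, where $c_0>0$ is an absolute constant.*

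For small $c$, the algorithm solves $\lceil\gamma c\rceil$ hitting set problems exactly. For large $c$, a greedy rule has size factor $O(1+(\ln m)/c)$. The two costs balance when $c$ is of order $\sqrt{\ln m}$. The lower bound applies Lemma 3 to a Reed–Solomon code with randomly restricted alphabets.

## 7 Related Work

### 7.1 Robust Submodular Optimization

Krause et al. (2008) derive SATURATE from the covering analysis of Wolsey (1982). Stopping its greedy routine early gives size factor $\ln m+O(1)$ for fixed $\gamma$. Anari et al. (2019) give logarithmic guarantees of this kind under matroid constraints.

The hitting set reduction of Krause et al. applies to every $\gamma>0$, and it works with additive objectives or with rank-one matroids. Combined with Dinur and Steurer (2014), it gives the lower bounds in the middle column of Table 1. When $m$ is small relative to $k$, ratios close to $1-1/e$ are possible within budget (Chekuri et al., 2010; Udwani, 2018; Spaeh and Miyauchi, 2025).

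### 7.2 Lower Bounds for Value Oracles

The single-objective construction of Nemhauser and Wolsey (1978) forces a size factor of about $L$ (*cf.* Feldman and Kuhnle, 2025). This is constant for fixed $\gamma$.

The matroids in Lemma 3 are due in essence to Balcan and Harvey (2018), and we include a proof only to have the exact form we need. The recent preprint arXiv:2612.07662 also uses such a matroid, together with polynomial patterns, to hide a secret solution. It does so for matroid intersection, a packing problem.

Labelling planes by polynomials comes from the low-degree test of Raz and Safra (1997), although we do not need their soundness theorem. Pairing a set of values with its complement comes from the set cover reductions of Lund and Yannakakis (1994). Our additions are the asymmetric tests of Section 3.3, their analysis against sets that exceed the budget, and the construction for Theorem 10(b).

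### 7.3 Cutting Planes and Learning

The inequalities behind (4.1) are those of Nemhauser and Wolsey (1981). Gupta and Levin (2020) and Buchbinder et al. (2025) sample from a fractional solution and obtain either a good set or a violated inequality. Our single-element steps follow this idea. Shrinking a pool of hypotheses is the halving method of learning theory (Littlestone, 1988). The improvement over $\ln m$ comes from also sampling whole integral solutions.

## 8 Conclusions

For a fixed fraction of the optimal score and polynomially many evaluations, unlimited computation improves the size factor of SATURATE by a factor of $(1+o(1))\ln\ln m$, and by no more. It helps much more for matroid rank functions, where the optimal size factor is $\Theta(\sqrt{\log m})$. These results are asymptotic, and we have not optimized the lower-order terms. We do not know the optimal factor for coverage functions, which include the outbreak detection objectives of Krause et al.

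## A Proofs

**[Lemma 2]** Fix the random bits and run the algorithm on the reference instance. If its output $A$ has size at most $\alpha k$, choose $i$ with $F_i(A)<\gamma c$, and count $F_i(A)$ as one more evaluation. All but at most $(Q+1)\Delta$ planted instances agree with the reference instance on all these evaluations. On each of them the algorithm returns the same set and fails. Averaging over the random bits completes the proof. ∎

**[Lemma 3]** Write $\rho=\rho_{\mathcal C}$. For $|\mathcal J|\le2K$, sparsity gives

$$w(X,\mathcal J)\ge\Big|X\setminus\bigcup\mathcal J\Big|+b|\mathcal J|.\tag{A.1}$$

Hence $\rho\ge0$. Also, $\rho(X)\le w(X,\mathcal J)$ for all $|\mathcal J|\le2K$, because $w(X,\mathcal J)>bK$ when $K<|\mathcal J|\le 2K$. The function $\rho$ is integral and monotonic. Taking $\mathcal J=\emptyset$ gives $\rho(X)\le|X|$, and taking $\mathcal J=\{C\}$ gives $\rho(C)\le2b$.

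For submodularity, consider sets $X,X'$. If either has value $bK$, the required inequality follows from monotonicity. Otherwise let $\mathcal J,\mathcal J'$ attain their values. The identity

$$w(X,\mathcal J)=\Big|X\cup\bigcup\mathcal J\Big|-\sum_{C\in\mathcal J}(|C|-2b)$$

implies

$$w(X\cup X',\mathcal J\cup\mathcal J')+w(X\cap X',\mathcal J\cap\mathcal J')\le w(X,\mathcal J)+w(X',\mathcal J').$$

The left side is at least $\rho(X\cup X')+\rho(X\cap X')$. This proves (a).

For (b), a family $\mathcal J$ not containing $C$ covers at most $b|\mathcal J|$ elements of $C$. So (A.1) gives $w(X,\mathcal J)\ge|X|$, with equality for $\mathcal J=\emptyset$.

For (c), removing a block cannot decrease $\rho(X)$. It can increase $\rho(X)$ only if $\rho(X)<bK$ and the block belongs to a fixed minimizing family $\mathcal J$, which has at most $K$ members. ∎

**[Lemma 4]** Two distinct observations *conflict* if they lie on the same plane, or if their planes meet in a line on which their polynomials have different formal restrictions.

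*Step 1: pairwise nonconflicting observations in $V_u$ lie in one block.* Let them be $(\pi_1,g_1),\dots,(\pi_j,g_j)$. Their planes are distinct and pass through $u$, so they have distinct normal vectors. We find a common extension $P$ of degree at most $d$ by induction on $j$, for all $d$ at once. Negative degree means the zero polynomial.

The case $j\le1$ is trivial. Otherwise let $\ell=0$ be the equation of $\pi_1$, and regard $g_1$ as a polynomial in $x,y,z$. For $i\ge2$, the polynomial $g_i-g_1|_{\pi_i}$ vanishes formally on $\pi_1\cap\pi_i$. It therefore equals $\ell|_{\pi_i}\,g_i'$ with $\deg g_i'\le d-1$.

For distinct $i,i'\ge2$, the form $\ell$ is nonconstant on the line $\pi_i\cap\pi_{i'}$, since the three normal vectors are independent. Cancelling it shows that $g_i'$ and $g_{i'}'$ agree on that line. By induction the $g_i'$ have a common extension $P'$ of degree at most $d-1$. Take $P=g_1+\ell P'$.

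*Step 2: choosing $u$.* The average of $|A\cap V_u|$ over all points is $|A|/q\le\alpha p$. Call $u$ *light* if $|A\cap V_u|<(\alpha+1)p$. By Markov's inequality, at least $q^3/(\alpha+1)$ points are light.

Call a light point $u$ *spoiled* if two conflicting elements of $A\cap V_u$ have the same value at $u$. There are two kinds of conflicting pairs.

- A pair on different planes spoils at most $d$ points. There are at most $(\alpha pq)^2/2$ such pairs.
- A pair on the same plane spoils at most $dq$ points, by the Schwartz–Zippel bound. It can spoil a light point only if its plane carries fewer than $(\alpha+1)p$ elements of $A$. There are at most $\alpha pq\cdot(\alpha+1)p/2$ such pairs.

So the number of spoiled points is at most $dp^2q^2(\alpha+1)^2<q^3/(\alpha+1)$. Choose a light point $u$ that is not spoiled. By Step 1 and Lemma 3(a), for every $\sigma$,

$$\rho_u(A\cap V_{u,\sigma})\le2b=2p/K\le p/4.$$

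*Step 3: choosing $\pi_0$ and $R$.* Since $u$ is light, one of the $p$ planes through $u$ carries at most $\alpha$ elements of $A$. Call it $\pi_0$, and let $\Sigma$ be the set of values of these elements at $u$. For $\mu\in\mathbb F_q$, take $Y=\{\varphi(\mu\sigma):\sigma\in\Sigma\}$. Then $R\supseteq\Sigma$, so $A\cap H=\emptyset$.

For uniformly random $\mu$, each $\sigma\notin\Sigma$ belongs to $R$ with probability at most $\alpha/M\le1/K$. Hence for some $\mu$, fewer than $(\alpha+1)p/K$ elements of $A\cap V_u$ have values in $R\setminus\Sigma$. For this test,

$$\sum_{\sigma\in R}\rho_u(A\cap V_{u,\sigma})<\frac{2\alpha p}K+\frac{(\alpha+1)p}K\le\frac{4\alpha p}K\le\frac{Lp}2.\qquad∎$$

**[Theorem 5]** *The objectives are valid.* Each factor of the subtracted term in (3.1) is nonnegative, nonincreasing and supermodular. Products preserve these properties. Indeed, with $X'=X\cup\{s\}$,

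$$f(X)g(X)-f(X')g(X')=\big(f(X)-f(X')\big)g(X)+f(X')\big(g(X)-g(X')\big),$$

which is nonnegative and nonincreasing in $X$. Thus $F$ is normalized, monotonic and submodular.

The sets $H$ and $V_{u,\sigma}$, for $\sigma\in R$, are disjoint. So $F'$ is the weighted rank function of a direct sum of matroids, with weight $p$ on $H$ and weight $1$ elsewhere.

*The hypotheses of Lemma 2 hold.* Consider the instance planted at $P$, and any test. Either $O_P$ meets $H$, or $P(u)\in R$ and $\rho_u(O_P\cap V_{u,P(u)})=p$ by Lemma 3(b). Hence $\mathrm{OPT}=1$ for (3.1). For (3.2) we get $\mathrm{OPT}=p$, where the upper bound comes from a test with $R=\emptyset$.

In the reference instance, let $|A|\le\alpha k$ and take the test from Lemma 4. Then $F'(A)<Lp/2$. Since $1-x\ge e^{-2x}$ on $[0,1/4]$, also $F(A)<1-e^{-L}$.

Each evaluation depends on at most $q$ ranks, so Lemma 3(c) gives $\Delta\le qK$.

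*The success probability is small.* Let $\nu=\binom{d+2}2$. Then $n=pq^{\nu+1}$, so $e^d\le n\le q^{\nu+2}$. The number of planted instances is $N=q^{\nu(d+3)/3}$. Since $\nu\ge2d/3+2$, we have $N\ge q^2n^{d/3}$. For $Q\le n^{d/3}$, Lemma 2 bounds the success probability by $2K/q<1/100$.

*There are few tests.* There are at most $(eM/\alpha)^\alpha\le(6K)^\alpha$ choices of $Y$, and $q^4p$ choices of $(u,\pi_0,\mu)$. Since $q\le16d^3K^4\alpha^3$,

$$q^4p\le2^{16}d^{13}\alpha^{12}K^{18}\le(d\alpha)^{13}(6K)^{18}.$$

The stated bound follows from $K\le9\alpha/L$. ∎

**[Lemma 6]** Let $A_0$ be the set at the start of the stage, and let $D=D_i(A_0)$. We may assume $D>0$. Call $Z\in\mathcal Z$ *diffuse* if $\delta_i(s\mid A_0)<\lambda D$ for all $s\in Z$. If the member added at the end of the stage is not diffuse, the stage is not bad. So we may assume that more than a $\theta$ fraction of the pool is diffuse.

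Let $A_j$ be the set after $j$ of the $k$ single-element steps, and put

$$G_j=\min\Big\{1,\frac{F_i(A_j)-F_i(A_{j-1})}{\lambda D}\Big\}.$$

Call step $j$ *live* if $A_{j-1}$ is not revealing and $F_i(A_{j-1})-F_i(A_0)<\lambda D$. This is determined before the step is taken.

In a live step, $D_i(A_{j-1})\ge D/2$, and at least a $\theta/2$ fraction of the pool is both diffuse and not refuted by $A_{j-1}$. For each such $Z$, the gains $\delta_i(s\mid A_{j-1})$ for $s\in Z$ are below $\lambda D$ by submodularity, and they sum to at least $D/2$. Therefore

$$\mathbb E[G_j\mid\text{history}]\ge\eta\cdot\frac\theta2\cdot\frac1k\cdot\frac{D/2}{\lambda D}=\frac{7W}{4k}.$$

We have $e^{-x}\le1-(1-1/e)x$ on $[0,1]$, and $\frac74(1-1/e)>1$. So for every history,

$$\mathbb E\big[\mathbf 1[j\text{ is live}]\,e^{-G_j}\mid\text{history}\big]\le e^{-W/k}.$$

The product of these $k$ random variables thus has expectation at most $e^{-W}$. In a bad stage all steps are live and $\sum_jG_j<1$, so the product exceeds $1/e$. By Markov's inequality this has probability at most $e^{1-W}\le\theta$. ∎

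**[Theorem 7]** First suppose $c\le\mathrm{OPT}$, so that the pool never becomes empty.

*One trial.* For large $W$ we have $h=\lceil7(\ln m)/W^2\rceil\le r$, so $T\le2r$. By Lemma 6, the probability that some objective has at least $r$ bad stages is at most

$$m\binom Tr\theta^r\le m(4\theta)^r\le\frac14.$$

The number of single elements drawn exceeds $8\eta Tk$ with probability at most $1/8$.

Suppose that neither event occurs and that no revealing set is probed. Then every deficit shrinks by a factor of $1-\lambda$ at least $h$ times. It ends at most $e^{-L}c$, so the trial returns a set. Thus each trial, with conditional probability at least $1/2$, either returns a set or removes at least a $\theta/2$ fraction of the pool.

*All trials.* The pool starts with at most $n^k$ members, so such a removal happens at most $(2/\theta)k\ln n$ times. Without a cutoff, the expected number of trials would be at most $(4/\theta)k\ln n+2$. By Markov's inequality, POOL succeeds with probability at least $1/2$. Independent repetitions reduce the failure probability geometrically.

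A trial makes $O(Tknm)$ evaluations. Since $T=O(\ln m)$ and $1/\theta\le e^W\le m\ln m$, the total is polynomial. Moreover,

$$T\le\frac{\ln(4m)}{W-4\ln W-\ln4}+\frac{7\ln m}{W^2}+1,$$

so $(1+8\eta)T$ satisfies the claimed bound on $\alpha$.

*Finding the target.* The singleton values determine

$$\bar c=\max_{|Z|=k}\min_i\sum_{s\in Z}F_i(\{s\}),$$

and $\mathrm{OPT}\le\bar c\le k\,\mathrm{OPT}$. If $\bar c=0$, return $\emptyset$. Otherwise run POOL with $2L$ in place of $L$. This lowers $W$ by $\ln2$, which the error term absorbs. For any target $c$, a returned set then has score at least $(1-e^{-2L})c=\gamma(2-\gamma)c$.

Bisect $[0,\bar c]$ for $\lceil\log_2(2ke^L)\rceil$ steps, raising the lower endpoint on success and lowering the upper endpoint on failure. Repeat each call often enough that, with probability at least $2/3$, no call with $c\le\mathrm{OPT}$ fails. The upper endpoint then stays at least $\mathrm{OPT}$. So the lower endpoint ends at least $(1-e^{-L}/2)\mathrm{OPT}\ge\mathrm{OPT}/(2-\gamma)$, and the set found for it has score at least $\gamma\,\mathrm{OPT}$. ∎

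**[Theorem 8]** Here $W\to\infty$, so the upper bound is Theorem 7. For the lower bound, take

$$d=\lceil\ln m\rceil,\qquad\alpha=\Big\lfloor\frac{\ln m-26\ln\ln m}W\Big\rfloor-18.$$

If $\alpha<1$ there is nothing to prove. Otherwise $L\le\alpha$ for large $m$. This is clear if $L\le1$. If $L>1$, then $W<\ln\ln m$, and so $\alpha\ge(\ln m)/(2W)\ge e^{-W}\ln m=L$.

For large $m$ we also have $54\alpha/L\le e^W$ and $d\alpha\le(\ln m)^2$. Theorem 5 therefore uses at most $(\ln m)^{26}e^{W(\alpha+18)}\le m$ objectives. We repeat objectives to reach exactly $m$. Since $n\ge e^d\ge m$, the bound $n^{d/3}\ge(nm)^{d/6}$ exceeds every fixed polynomial. Hence size factor $\alpha$ is unattainable.

For weighted matroid rank functions and fixed $\gamma$, apply the same argument to the second part of Theorem 5, with $2\gamma$ in place of $L$. ∎

**[Corollary 9]** For the upper bound in (a), apply Theorem 7 with $L=\ln(U+1)$. Then $W=(1-o(1))\ln\ln m$, and an integral score of at least $(1-\frac1{U+1})\mathrm{OPT}$ is at least $\mathrm{OPT}$. For the lower bound, use the second part of Theorem 5 with $L=1$, and with $d,\alpha$ as in the previous proof. These instances have $\mathrm{OPT}=64d\alpha^2\le(\ln m)^3$ for large $m$.

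For (b), apply Theorem 5 with $d=\lceil\ln m\rceil$ and $L=m^{-1/(\alpha+19)}$. It uses at most $m$ objectives for large $m$, the query bound is again superpolynomial, and $1-e^{-L}\le L$. ∎

**[Theorem 10(a)]** Put $B=\sqrt{\gamma(\ln m)/(1-\gamma)}$. We run the procedure below for each $c\in\{1,\dots,k\}$, abandon runs that get stuck or exceed the size bound, and return the best set found, or $\emptyset$ if there is none. It suffices to analyze $c=\mathrm{OPT}\ge1$.

*Case $\gamma c\le B$.* Starting from $A=\emptyset$, repeat the following $\lceil\gamma c\rceil$ times. Probe $A$. Then add a $k$-element set that contains, for every $i$ with $F_i(A)<c$, an element of gain $1$. An optimal solution is such a set, so exhaustive search finds one. The result has score at least $\gamma c$ and size at most $(B+1)k$.

*Case $\gamma c>B$.* Let $j=\lfloor(1-\gamma)c\rfloor+1\le c$. Add elements greedily so as to minimize

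$$\Phi(A)=\sum_i\binom{D_i(A)}j.$$

If $D_i=D_i(A)>0$, an optimal solution contains at least $D_i$ elements of gain $1$ for $F_i$. Each of them lowers the $i$-th term by $\frac j{D_i}\binom{D_i}j$. By averaging, some element lowers $\Phi$ by at least $j\Phi/k$.

Initially $\Phi\le m(ec/j)^j$. So $\Phi<1$ once the number of steps exceeds

$$k\Big(\frac{\ln m}j+1+\ln\frac cj\Big)\le k(B+1+L).$$

At that point every deficit is at most $j-1\le(1-\gamma)c$, and $|A|\le(B+L+2)k$. ∎

**[Theorem 10(b)]** Set

$$d=16t,\quad b=40d,\quad\alpha=\Big\lfloor\sqrt{\frac{\gamma\log_2m}{8000d}}\Big\rfloor,\quad k=\Big\lfloor\frac{\log_2m}{2\alpha}\Big\rfloor,\quad K=\Big\lceil\frac kb\Big\rceil.$$

Throughout, $m$ is large in terms of $\gamma$ and $t$. Then $k>3600d\alpha/\gamma$, $2^{\alpha k}\le\sqrt m$, and $2K\le k$. We show that size factor $\alpha$ is unattainable.

Let $q$ be the least power of two with $q\ge2k^{2d+2}$, and let $E$ be the least power of $q$ with $E\ge m$. Then $\mathbb F_q\subseteq\mathbb F_E$ and $2^{40k}\le E\le qm$. Fix $I\subseteq\mathbb F_q$ with $|I|=k$. All polynomials below are univariate of degree less than $d$. The *graph* of $P$ is $\Gamma_P=\{(a,P(a)):a\in I\}$.

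Given $V\subseteq I\times\mathbb F_E$, call $P\in\mathbb F_E[x]$ *rich* if $|\Gamma_P\cap V|\ge0.9k$, and *full* if $\Gamma_P\subseteq V$. Let

$$\mathcal C=\{\Gamma_P\cap V:P\text{ is rich}\}.$$

Blocks of distinct polynomials share fewer than $d$ elements.

*Step 1: there is a set $V$ with at least $E^{d/4}/2$ full polynomials for which $\mathcal C$ is $(b,K)$-sparse.* Put each pair into $V$ independently with probability $E^{-3d/(4k)}$. The number of full polynomials has mean $E^{d/4}$ and is at most $E^d$. So it is at least $E^{d/4}/2$ with probability at least $E^{-3d/4}/2$.

Suppose sparsity fails, and let $\mathcal J$ be a minimal violating family, of size $j\le k$. For each $C\in\mathcal J$, minimality gives

$$\Big|C\cap\bigcup(\mathcal J\setminus\{C\})\Big|=\operatorname{ov}(\mathcal J)-\operatorname{ov}(\mathcal J\setminus\{C\})>b.$$

Hence $j\ge40$. Minimality also gives $|\bigcup\mathcal J|\ge(0.9k-b)(j-1)\ge0.8k(j-1)$.

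We count the sets of $j$ polynomials in which each graph shares at least $d$ points with the union of the others. Mark $d$ such points on each graph. In a random order of the polynomials, each mark lies on an earlier graph with probability at least $1/2$. So in some order at most $dj/2$ marks do not.

Describe each mark by its first coordinate, together with either the index of an earlier graph through it or, if there is none, its second coordinate. This description determines the polynomials. Hence there are at most $(kj)^{dj}E^{dj/2}\le k^{2dj}E^{dj/2}$ such sets.

For each set, the probability that $V$ contains at least $0.8k(j-1)$ points of the graphs is at most $2^{kj}E^{-0.6d(j-1)}$. Since $k^{2d}2^k\le2^{2k}\le E^{0.05d}$, sparsity fails with probability at most

$$\sum_{j\ge40}E^{0.6d-0.05dj}\le2E^{-1.4d}<E^{-3d/4}/2.$$

So a suitable $V$ exists. Fix it, and note that $n=|V|\le kE\le m^2$.

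*Step 2: a random test.* Call $S\subseteq V$ *admissible* if $|S\cap\Gamma_P|\ge k/40$ for every full $P$. Choose a uniformly random $\mathbb F_q$-linear map $\psi:\mathbb F_E\to\mathbb F_q$ and, independently, a uniformly random subset $R\subseteq I\times\mathbb F_q$. Let

$$S=\{(a,\sigma)\in V:(a,\psi(\sigma))\in R\}.$$

We claim that for each $A\subseteq V$ with $|A|\le\alpha k$,

$$\Pr\big[S\text{ is admissible and }\rho_{\mathcal C}(A\cap S)\le90d\alpha\big]\ge2^{-\alpha k}/4.\tag{A.2}$$

As long as some graph has at least $0.9k$ points in what remains of $A$, remove those points. The removed points lie in at most $\alpha/0.9$ blocks, so their rank is at most $2b\alpha/0.9\le90d\alpha$. Let $A'$ be the remainder, so $|A'|\le k^2$.

At most $k^{2d}$ polynomials pass through $d$ points of $A'$. With probability at least $1-k^{2d+2}/q\ge1/2$, we have $\psi(\sigma)\ne\psi(P(a))$ for every such $P$ and every $(a,\sigma)\in A'\setminus\Gamma_P$. Fix such a $\psi$, and let $\bar A=\{(a,\psi(\sigma)):(a,\sigma)\in A'\}$.

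No $g\in\mathbb F_q[x]$ has at least $0.9k$ points of its graph in $\bar A$. Suppose one did. Lift these points to $A'$, and let $P$ pass through $d$ of the lifts. Since $I\subseteq\mathbb F_q$, the map $a\mapsto\psi(P(a))$ is a polynomial over $\mathbb F_q$ of degree less than $d$. It agrees with $g$ at $d$ points, so it equals $g$. By the choice of $\psi$, all the lifts lie on $\Gamma_P$. This contradicts the definition of $A'$.

With probability at least $2^{-\alpha k}$ we have $R\cap\bar A=\emptyset$, and then $S$ misses $A'$. Conditioned on this event, every $g\in\mathbb F_q[x]$ has at least $0.1k$ graph points that lie in $R$ independently with probability $1/2$. By the Chernoff bound and a union bound, some $g$ has fewer than $k/40$ graph points in $R$ with probability at most $q^de^{-k/160}\le1/2$. If no $g$ does, then $S$ is admissible. This proves (A.2).

*Step 3: the instances.* Draw $m$ independent copies of $S$. There are at most $(n+1)^{\alpha k}=\exp(O(\ln^2m))$ sets $A$ of size at most $\alpha k$. For each of them, the event in (A.2) fails for all copies with probability at most $e^{-\sqrt m/4}$. So we can fix copies such that every $A$ has one for which the event holds. Keep the admissible copies, repeating some to reach $m$.

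The reference objectives are $X\mapsto\rho_{\mathcal C}(X\cap S)$. For each full $P$, the planted objectives are $X\mapsto\rho_{\mathcal C\setminus\{\Gamma_P\}}(X\cap S)$. All of these are matroid rank functions.

By Lemma 3(b), the set $\Gamma_P$ has score at least $k/40$ in its planted instance. In the reference instance, every set of size at most $\alpha k$ has score at most $90d\alpha<\gamma k/40$. Lemma 3(c) gives $\Delta\le K$. Finally, $N\ge E^{4t}/2$ and $Q\le(nm)^t\le E^{3t}$. By Lemma 2, the success probability is at most $4K/E^t$, which tends to zero. ∎
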